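# Ramification Constraints and Polar Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A state constraint in the action language $\mathcal C+$ can forbid an action or give it indirect effects. We ask which constraints admit static laws under which every set of atomic direct effects consistent with the constraint has exactly one result in every state. We answer this question for finitely many inertial fluents with finite domains. Such laws exist iff the states form a graph in which the atoms define gated sets and satisfy a separation condition. An action then leads to the nearest state in which its effects hold. Boolean fluents yield only median graphs, and definite laws yield only quasi-median graphs. Multi-valued fluents and nondefinite laws together yield every finite dual polar graph, and if all states are alike under symmetry then no other graphs are possible. When auxiliary inertial fluents are allowed, suitable laws exist iff pairwise compatible atoms are always jointly compatible.

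## 1 Introduction

Research on reasoning about actions distinguishes two roles that a state constraint can play [Lin and Reiter, 1994]. A *qualification* constraint prevents an action that would violate it. A *ramification* constraint lets the action occur and supplies the further changes that are needed. These changes can be derived from a principle of minimal change [Winslett, 1988] or from causal laws [McCain and Turner, 1995]. The language $\mathcal C+$ of Giunchiglia, Lee, Lifschitz and Turner [2023] provides causal laws for fluents with arbitrary domains.

Every constraint can be given the first role, but it is less clear which ones can be given the second. Giunchiglia *et al.* describe boxes that move between locations, subject to

$$\textbf{never}\ \mathit{Loc}(b){=}l\wedge \mathit{Loc}(b'){=}l\qquad(b\neq b').\tag{1}$$

Under (1), a box cannot be moved to an occupied location unless the occupant is moved too. Could other static laws make the displaced boxes get out of the way, in a uniquely determined manner? We will see that this is possible for three boxes in three locations, but only with nondefinite laws. For four boxes in four locations it is impossible without new fluents.

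Earlier work identifies syntactic forms under which ramifications are well behaved, such as binary constraints [Pinto, 1999], stratified constraints [McIlraith, 2000] and acyclic dependencies [Ji, 2026]. Here we begin with the set of states and give necessary and sufficient conditions for suitable laws to exist at all. As far as we know, this question has not been considered before. We assume that there are finitely many fluents, that they are inertial and have finite domains, and that any set of atoms true in some state can be the direct effect of an action.

For Boolean fluents the answer is a familiar one: the constraint must be equivalent to a set of binary clauses. For multi-valued fluents it leads to finite geometry. The three boxes turn out to be a small example of a polar space.

Section 2 states the problem and reduces it to a condition that does not mention causal laws. Section 3 characterizes the solutions in terms of graphs. Section 4 relates them to polar spaces, using a theorem of Chalopin, Chepoi, Hirai and Osajda [2020]. Section 5 treats definite laws and Boolean fluents, and Section 6 determines what can be gained from auxiliary fluents.

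## 2 Ramifiable State Spaces

### 2.1 Action Descriptions

Let $\sigma$ be a finite set of fluents, each with a finite domain of at least two values. An *atom* is an expression $c{=}v$, where $v$ belongs to the domain of $c$. Formulas are propositional combinations of atoms. An *interpretation* assigns a value to every fluent and is identified with the set of atoms that it satisfies.

Let $\Sigma$ be a finite set of static laws $\textbf{caused}\ \varphi\ \textbf{if}\ \psi$. We extend it to a $\mathcal C+$ action description by adding, for every atom $A$, a Boolean action symbol $\mathit{Make}(A)$ and the propositions

$$\textbf{inertial}\ A,\qquad \mathit{Make}(A)\ \textbf{causes}\ A\ \textbf{if}\ \top .$$

An action is identified with the set $E$ of atoms $A$ for which it makes $\mathit{Make}(A)$ true.

For these descriptions the semantics of $\mathcal C+$ is as follows. Let $\Sigma^t$ be the set of heads $\varphi$ of the laws in $\Sigma$ such that $t\models\psi$. A *state* is an interpretation $t$ that satisfies $\Sigma^t$. For states $s$ and $t$, the transition $\langle s,E,t\rangle$ is causally explained if $t$ is the only model of

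$$\Sigma^t\cup E\cup(s\cap t).\tag{2}$$

We then call $t$ a *result* of $E$ in $s$. Every state $s$ is a result of $\emptyset$ in $s$.

A *state space* is a nonempty set $S$ of interpretations. By $\Phi_S$ we denote a formula whose models are the elements of $S$. For a set $E$ of atoms, let

$$[E]=\{s\in S: E\subseteq s\}.$$

If $[E]$ is nonempty, we call $E$ *feasible* and $[E]$ a *face*. Nonempty intersections of faces are faces, and $[s\cap t]$ is the smallest face containing $s$ and $t$.

We say that $\Sigma$ *ramifies* $S$ if its states are the elements of $S$ and every feasible set has exactly one result in every state. If such a $\Sigma$ exists then $S$ is *ramifiable*. An infeasible set cannot have a result, so the definition makes as many actions executable as possible.

### 2.2 A Criterion

For $s\in S$ and feasible $E$, let

$$K(s,E)=E\cup\{A\in s: E\cup\{A\}\text{ is feasible}\}.$$

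For every $t\in[E]$ we have $E\cup(s\cap t)\subseteq K(s,E)$, with equality if $t$ includes $K(s,E)$.

**Proposition 1.** *For any state space $S$, the following conditions are equivalent.*

- *(a) $S$ is ramifiable.*
- *(b) For every $s\in S$ and feasible $E$, exactly one state includes $K(s,E)$.*
- *(c) The law $\textbf{caused}\ \Phi_S\ \textbf{if}\ \top$ ramifies $S$.*

*Under any laws that ramify $S$, the result of $E$ in $s$ is the state described in (b).*

For instance, consider constraint (1) with $m$ boxes and $n$ locations, where $n\ge m\ge2$. Let $s$ put each box $B_i$ at $L_i$.

- If $n>m$, take $E=\{\mathit{Loc}(B_1){=}L_2\}$. Then $K(s,E)$ allows $B_2$ to be at $L_1$ or at $L_n$.
- If $n=m\ge4$, add $\mathit{Loc}(B_3){=}L_4$ to this $E$. Then $B_2$ and $B_4$ can occupy $L_1$ and $L_3$ in either order.
- If $n=m\le3$, condition (b) holds. Moving one box swaps it with the occupant of its destination, and the locations of two boxes determine the state.

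Thus this state space is ramifiable iff $n=m\le3$.

*Proof.* (a)⇒(b). Let $\Sigma$ ramify $S$, and let $t$ be the result of $E$ in $s$. Take $A\in s$ such that $E\cup\{A\}$ is feasible, and let $t'$ be the result of $E\cup\{A\}$ in $s$. Since $A\in s\cap t'$, removing $A$ from the action does not change set (2). So $t'$ is also a result of $E$, which gives $t'=t$ and $A\in t$. Hence $t$ includes $K(s,E)$.

Let $u$ be any state including $K(s,E)$. Then $\Sigma^t\cup(u\cap t)$ includes (2) and is satisfied by $t$, so $t$ is a result of $\emptyset$ in $u$. But $u$ is such a result too. Therefore $u=t$. This also proves the last assertion.

(b)⇒(c). Under the law in (c), $t$ is a result of $E$ in $s$ iff $[E\cup(s\cap t)]=\{t\}$. The state $r$ described in (b) satisfies this condition, because $E\cup(s\cap r)=K(s,E)$. If $t$ satisfies it too, then $E\cup(s\cap t)\subseteq K(s,E)\subseteq r$, so $r=t$.

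Clearly (c) implies (a). ∎

The law in (c) corresponds to the fixpoint reading of a plain state constraint considered by McCain and Turner [1995].

## 3 The Graph of a State Space

### 3.1 Results as Nearest States

A *line* of $S$ is a face that is minimal among the faces with at least two elements. If a face does not include a line $L$, then it meets $L$ in at most one state. The graph $\Gamma(S)$ has vertex set $S$, and two distinct states are adjacent if they lie on a common line.

For three boxes in three locations, adjacent states differ by a swap, and $\Gamma(S)$ is the complete bipartite graph $K_{3,3}$.

Consider a finite connected graph with distance function $d$. A set $X$ of vertices is *gated* if for every vertex $s$ there is $g\in X$, the *gate* of $s$, such that

$$d(s,x)=d(s,g)+d(g,x)\qquad\text{for all }x\in X.$$

We use two standard facts [Dress and Scharlau, 1987]. A gated set is *convex*, that is, it contains all shortest paths between its elements. A nonempty intersection of gated sets is gated.

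**Proposition 2.** *A state space $S$ is ramifiable iff there is a connected graph with vertex set $S$ such that*

- *(i) for every atom $A$, the set $[\{A\}]$ is empty or gated, and*
- *(ii) whenever $u$ is a neighbor of $t$ with $d(s,u)>d(s,t)$, some atom of $s\cap t$ is false in $u$.*

*This graph is necessarily $\Gamma(S)$, and the result of a feasible set $E$ in $s$ is the gate of $s$ in $[E]$.*

The lines are the minimal sets among the sets $[s\cap t]$ with $s\ne t$. So Proposition 2 allows us to test ramifiability in polynomial time when $S$ is given as a list, although there may be exponentially many actions.

### 3.2 Proof of Proposition 2

We first restate condition (b) of Proposition 1 in terms of the face $F=[E]$. It says that some $g\in F$ has the following properties:

- (G1) every face that contains $s$ and meets $F$ contains $g$;
- (G2) $[s\cap g]\cap F=\{g\}$.

Indeed, (G1) says that $g$ includes $K(s,E)$, and then (G2) says that no other state does. When $S$ is ramifiable we denote this state by $g_F(s)$.

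Three consequences will be used repeatedly. If $s\in F$ then $g_F(s)=s$. If a face containing $s$ meets $F$ in a single state, then that state is $g_F(s)$. If a line $L$ is included in $[s\cap t]$, then $g_L(s)\neq t$.

**Lemma 1.** *Let $S$ be ramifiable, and let $F$ be a face.*

- *(a) For every face $M\subseteq F$ and state $s$, $g_M(s)=g_M(g_F(s))$.*
- *(b) If $|F|\ge2$, every $t\in F$ lies on a line included in $F$.*
- *(c) If $x$ and $y$ are adjacent, then $g_F(x)$ and $g_F(y)$ are equal or adjacent.*

*Proof.* (a) Let $w=g_M(s)$. By two applications of (G1), the face $[s\cap w]$ contains $g_F(s)$ and then $g_M(g_F(s))$. By (G2), it meets $M$ only in $w$.

(b) Take a minimal face $H\subseteq F$ that contains $t$ and at least one other state. It includes some line $L$. Suppose that $t\notin L$, and let $u=g_L(t)$. Then $[t\cap u]$ is a subset of $H$ that contains two distinct states $t,u$ and does not include $L$. This contradicts the choice of $H$.

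(c) Let $N$ be the line through $x$ and $y$. Let $x'=g_F(x)$ and $y'=g_F(y)$, and assume that $x'\ne y'$. By (b), there is a line $L$ with

$$y'\in L\subseteq[x'\cap y']\subseteq F.$$

Let $z=g_L(x)$. It suffices to show that $x'=z$.

By (G1), $[x\cap y']$ contains $x'$, so it includes $L$. Hence $z\neq y'$. The face $[x\cap z]$ meets $L$ only in $z$, so it does not contain $y'$. Since it meets $F$, (G1) shows that it contains $x'$ and does not contain $y$. It therefore meets $N$ only in $x$, which gives $g_N(z)=x$. By (G1) again, $[y\cap z]$ contains $x$, and hence $x'$.

It follows that the face $M=[x'\cap z]$ is included in each of $F$, $[x\cap z]$ and $[y\cap z]$. The second inclusion gives $L\cap M=\{z\}$, so $g_M(y')=z$. By (a), $g_M(y)=z$. Now (G2) and the third inclusion give $M=\{z\}$. ∎

**Lemma 2.** *If $S$ is ramifiable, then $\Gamma(S)$ is connected, and every face $F$ is gated, the gate of $s$ being $g_F(s)$.*

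*Proof.* Given $s\neq t$, take a line $L$ with $t\in L\subseteq[s\cap t]$, and let $z=g_L(s)$. Then $z$ is adjacent to $t$, and $[s\cap z]$ is a proper subset of $[s\cap t]$. Connectedness follows by induction on the size of $[s\cap t]$.

Next we show that, for any line $L$ and state $s$,

$$d(s,t)=d(s,z)+1\qquad\text{if } z=g_L(s)\text{ and }t\in L\setminus\{z\}.\tag{3}$$

The face $H=[s\cap z]$ meets $L$ only in $z$, so $t\notin H$ and $g_H(t)=z$. Apply $g_H$ to a shortest path from $t$ to $s$. By Lemma 1(c), we get a sequence from $z$ to $s$ whose consecutive members are equal or adjacent. The original path has an edge $xy$ with $x\notin H$ and $y\in H$. The line through $x$ and $y$ meets $H$ only in $y$, so $g_H(x)=y=g_H(y)$. Hence $d(s,z)<d(s,t)$, and (3) follows because $z$ is adjacent to $t$.

Finally, let $g=g_F(s)$ and $t\in F$. We prove $d(s,t)=d(s,g)+d(g,t)$ by induction on $d(g,t)$. If $t\neq g$, take a line $L$ with $t\in L\subseteq[g\cap t]\subseteq F$. The state $z=g_L(g)$ differs from $t$, and equals $g_L(s)$ by Lemma 1(a). By (3), replacing $t$ with $z$ decreases both $d(s,t)$ and $d(g,t)$ by one. ∎

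*Proof of Proposition 2.* (Left-to-right) By Lemma 2, $\Gamma(S)$ satisfies (i), and results are gates. For $s,t,u$ as in (ii), let $L$ be the line through $t$ and $u$. By (3), $g_L(s)=t$. Then $u\notin[s\cap t]$ by (G2).

(Right-to-left) Let $G$ be a graph satisfying (i) and (ii). By (i), every face $F$ is gated in $G$. Let $g$ be the gate of $s$ in $F$. Property (G1) holds because faces are convex. If (G2) failed, the convex set $[s\cap g]\cap F$ would contain a neighbor $u$ of $g$. Since $d(s,u)=d(s,g)+1$, this would contradict (ii). So $S$ is ramifiable, and $g_F(s)$ is the gate in $G$.

It remains to check that $G=\Gamma(S)$. If $t$ and $u$ are adjacent in $G$, take a line $L$ with $t\in L\subseteq[t\cap u]$. The state $g_L(u)$ differs from $t$ and lies on a shortest path in $G$ from $u$ to $t$. So it equals $u$, and $u\in L$.

Conversely, suppose that two distinct states of a line $L$ are not adjacent in $G$. The first three vertices $t,v,w$ of a shortest path between them belong to $L$. By (ii), $w\notin[t\cap v]$, contrary to the minimality of $L$. ∎

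### 3.3 Which Graphs Occur

A connected graph is *weakly modular* if it satisfies the following conditions for every vertex $s$ and all distinct $v,w$ with $d(s,v)=d(s,w)=k$.

- *Triangle condition:* if $v$ and $w$ are adjacent, they have a common neighbor at distance $k-1$ from $s$.
- *Quadrangle condition:* if $v$ and $w$ have a common neighbor at distance $k+1$ from $s$, they have one at distance $k-1$.

The graphs $K_4^-$ and $K_{3,3}^-$ are obtained from $K_4$ and $K_{3,3}$ by deleting an edge. A subgraph is *isometric* if it preserves distances.

**Proposition 3.** *A finite connected graph is isomorphic to $\Gamma(S)$ for some ramifiable $S$ iff it has the following property:*

> (P) *Whenever $u$ is a neighbor of $t$ with $d(s,u)>d(s,t)$, some gated set contains $s$ and $t$ but not $u$.*

*Every such graph is weakly modular and has no induced $K_4^-$ and no isometric $K_{3,3}^-$.*

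*Proof.* Property (P) is necessary by Proposition 2. Assume that it holds. For every proper gated set $X$, introduce a fluent $c_X$ whose values are the symbol *In* and the vertices outside $X$. Represent a vertex $x$ by the interpretation

$$c_X\mapsto\begin{cases}\mathit{In}&\text{if }x\in X,\\ x&\text{otherwise.}\end{cases}\tag{4}$$

Singletons are gated, so distinct vertices get distinct interpretations and every atom defines a gated set. Condition (ii) follows from (P), and Proposition 2 applies.

Now let $S$ be ramifiable. By (3), a line has exactly one vertex nearest to any given state, and its other vertices are one step farther. This gives the triangle condition. It also shows that

$$\text{a vertex adjacent to two vertices of a line belongs to that line,}\tag{5}$$

which excludes an induced $K_4^-$.

For the quadrangle condition, let $t$ be a common neighbor of $v$ and $w$ at distance $k+1$ from $s$. If $v$ and $w$ were adjacent, their line would contain both $t$ and a vertex at distance $k-1$ from $s$. So $d(v,w)=2$. By (P), some gated set $X$ contains $s$ and $v$ but not $t$. The gate of $t$ in $X$ is $v$, so $w\notin X$. The gate $y$ of $w$ in $X$ satisfies

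$$d(w,y)+d(y,s)=k,\qquad d(w,y)+d(y,v)=2.$$

The first equation shows that $y\neq v$. Hence $y$ is adjacent to both $v$ and $w$, and $d(y,s)=k-1$.

Finally, consider an isometric $K_{3,3}^-$ with parts $\{s,t,t'\}$ and $\{a,b,u\}$, the missing edge being $su$. A convex set containing $s$ and $t$ contains $a$ and $b$, hence $t'$, hence $u$. Since $d(s,u)=3$, this contradicts (P). ∎

Weakly modular graphs without these two subgraphs are the *swm-graphs* of Chalopin *et al.* [2020].

## 4 Relation to Polar Spaces

A *polar space* of rank $n\geq1$ [Tits, 1974] is a set of points together with a family of subsets, called subspaces, that is closed under intersection and satisfies the following conditions.

- Every maximal subspace, with the subspaces that it includes, is a (possibly reducible) projective space of dimension $n-1$.
- For every maximal subspace $M$ and point $p\notin M$, exactly one maximal subspace contains $p$ and meets $M$ in a hyperplane of $M$. This hyperplane consists of the points of $M$ that share a subspace with $p$.
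- There are two disjoint maximal subspaces.

The classical examples consist of the totally singular subspaces of nondegenerate symplectic, quadratic and Hermitian forms. The second condition resembles Proposition 1(b), with $M$ as the initial state and $p$ as the direct effect.

The *dual polar graph* of a polar space has the maximal subspaces as vertices, two of them being adjacent if they meet in a hyperplane of each. We count a single vertex as a dual polar graph of rank 0. The following facts are standard [Cameron, 1982; De Bruyn, 2016].

- (D1) The distance between $M$ and $N$ is $n-1-\dim(M\cap N)$, where $\dim\emptyset=-1$.
- (D2) For every subspace $U$, the set $X_U$ of maximal subspaces including $U$ is gated.
- (D3) Every maximal subspace is disjoint from some maximal subspace.

We also need Theorem 5.2 of Chalopin *et al.* [2020], which refines a characterization due to Cameron. For finite graphs it reads:

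> A connected graph is a dual polar graph iff it is weakly modular, has no induced $K_4^-$ and no isometric $K_{3,3}^-$, and any two vertices at distance 2 have at least two common neighbors.

Call a state space $S$ *homogeneous* if, for any two states, some permutation of the atoms maps $S$ onto itself and the first state to the second. The state spaces defined by (1) are homogeneous. Call two states *opposite* if they have no atom in common.

**Proposition 4.** *Let $S$ be ramifiable. If $S$ is homogeneous, or if every state has an opposite, then $\Gamma(S)$ is a dual polar graph. Conversely, every finite dual polar graph is the graph of a ramifiable state space in which every state has an opposite.*

For instance, the nine atoms of the three-box domain can be arranged in a $3\times3$ array whose rows and columns are the six states. This is a polar space of rank 2.

*Proof.* Let $v$ and $w$ be at distance 2, with a common neighbor $t$. By Proposition 3 and the theorem above, it suffices to find a second common neighbor. Let $L$ be the line through $t,v$ and $M$ the line through $t,w$. They meet only in $t$. By (5), no vertex of $L\setminus\{t\}$ is adjacent to a vertex of $M\setminus\{t\}$.

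We first find a state $s$ such that

$$g_L(s)\ne t\quad\text{and}\quad g_M(s)\neq t.\tag{6}$$

If $t$ has an opposite $s$, then $[s\cap t]=S$, and (6) follows from (G2).

If $S$ is homogeneous, then its symmetries preserve faces and hence are automorphisms of $\Gamma(S)$. So $\sum_s d(s,x)$ does not depend on $x$. For $x\in L$, equation (3) gives

$$\sum_s d(s,x)=\sum_s\bigl(d(s,g_L(s))+1\bigr)-|g_L^{-1}(x)|.$$

Thus the sets $g_L^{-1}(x)$, which partition $S$, all have the same size. In particular $|g_L^{-1}(t)|\le|S|/2$, and likewise $|g_M^{-1}(t)|\le|S|/2$. Both sets contain $t$, so some state $s$ belongs to neither. This proves (6).

By the quadrangle condition, $g_L(s)$ and $g_M(s)$ have a common neighbor other than $t$. We show that this property passes from any pair $v'\in L\setminus\{t\}$, $w'\in M\setminus\{t\}$ to the pair $v,w'$. By symmetry it then passes to $v,w$.

Let $y\neq t$ be a common neighbor of $v'$ and $w'$, and assume that $v\neq v'$. Then $y\notin L\cup M$. By (5), $y$ is not adjacent to $v$, so $d(v,y)=d(v,w')=2$. Let $N$ be the line through $y$ and $w'$. By (3), $g_N(v)$ is a common neighbor of $v$ and $w'$. It differs from $t$ because $N\cap M=\{w'\}$.

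For the converse, the case of a single vertex is trivial. Otherwise apply construction (4) using only the sets $X_U$ with $U\neq\emptyset$. These sets are gated by (D2) and proper by (D3), and all singletons are among them. Suppose that maximal subspaces $M,N,N'$ satisfy $d(M,N')>d(M,N)$. By (D1), $U=M\cap N$ is nonempty and is not included in $N'$. So the atom $c_{X_U}{=}\mathit{In}$ is true at $M$ and $N$ and false at $N'$. Thus Proposition 2 applies. Disjoint maximal subspaces become opposite states, so every state has an opposite by (D3). ∎

The large domains used in (4) can sometimes be avoided. The 35 projective lines of $\mathrm{PG}(3,2)$ are the points of a polar space of rank 3, the Klein quadric. Each of its 30 maximal subspaces consists of the seven projective lines through a point or in a plane. A classical solution of Kirkman's schoolgirl problem divides the 35 projective lines into seven classes of five disjoint ones, and each maximal subspace contains exactly one member of each class.

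Take the classes as fluents and their members as values. Since $X_U$ is the intersection of the sets $X_{\{p\}}$ for $p\in U$, the argument above still applies. We obtain a ramifiable state space with seven five-valued fluents and 30 states.

## 5 Definite Laws and Boolean Fluents

For interpretations $s,t,u$, define the interpretation $\mu(s,t,u)$ by

$$\mu(s,t,u)(c)=\begin{cases}t(c)&\text{if }t(c)=u(c),\\ s(c)&\text{otherwise.}\end{cases}$$

This operation is known as the dual discriminator. On Boolean fluents it is the majority operation.

**Lemma 3.** *If $S$ is closed under $\mu$, then $S$ is ramifiable, and $g_F(s)$ agrees with $s$ on every fluent that is not constant on $F$.*

*Proof.* Choose $g\in F$ that differs from $s$ on as few fluents as possible. For any $x\in F$, the state $\mu(s,g,x)$ belongs to $F$ and differs from $s$ only on the fluents $c$ with $x(c)=g(c)\ne s(c)$. By the choice of $g$, every fluent on which $g$ differs from $s$ is therefore constant on $F$.

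So every atom of $s$ that is true somewhere in $F$ is true in $g$, which gives (G1). A state in $[s\cap g]\cap F$ agrees with $g$ both on the fluents that are constant on $F$ and on the others, which gives (G2). ∎

### 5.1 Definite Laws

A finite set of static laws is *definite* if every head is an atom or $\bot$. Since domains have at least two elements, a state $t$ is a result of $E$ in $s$ under definite laws $\Sigma$ iff set (2) equals $t$.

**Proposition 5.** *For any state space $S$, the following conditions are equivalent.*

- *(a) Some definite set of laws ramifies $S$.*
- *(b) $S$ is ramifiable, and adjacent states differ on only one fluent.*
- *(c) $S$ is closed under $\mu$, and any two states are joined by a sequence of states in which each step changes one fluent.*

For instance, a swap changes two fluents, so no definite laws ramify the three-box domain.

*Proof.* (a)⇒(b). Let $t$ and $u$ be adjacent. Since $t$ is not a result of $\emptyset$ in $u$, some atom $A\in t\setminus u$ does not belong to $\Sigma^t$. Suppose that $t\setminus u$ contains another atom $B$. The line $[t\cap u]$ meets $[\{B\}]$ only in $t$, so $t$ is the result of $\{B\}$ in $u$. This is impossible, because $A\notin\Sigma^t\cup\{B\}\cup(u\cap t)$.

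(b)⇒(a). Let $\Sigma$ consist of $\textbf{caused}\ \bot\ \textbf{if}\ \neg\Phi_S$ and the laws

$$\textbf{caused}\ A\ \textbf{if}\ \textstyle\bigwedge t$$

for every $t\in S$ and every atom $A\in t$ that is true in all neighbors of $t$. The states of $\Sigma$ are the elements of $S$. Each neighbor of $t$ falsifies exactly one atom of $t$. So, for $X\subseteq t$, we have $\Sigma^t\cup X=t$ iff no neighbor of $t$ includes $X$. By Lemma 1(b), this holds iff $[X]=\{t\}$. Hence $\Sigma$ gives the same results as the law in Proposition 1(c).

(b)⇒(c). The sequences exist because $\Gamma(S)$ is connected. By Proposition 2(ii), each step of a shortest path from $s$ changes a fluent that still has its value from $s$. So no fluent changes twice on such a path.

Let $g$ be the gate of $s$ in $[t\cap u]$. It lies on shortest paths from $s$ to $t$ and from $s$ to $u$. Therefore

$$g(c)\in\{s(c),t(c)\}\cap\{s(c),u(c)\}$$

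for every $c$, and $g(c)=s(c)$ whenever $t(c)\neq u(c)$. Since $g$ includes $t\cap u$, it equals $\mu(s,t,u)$.

(c)⇒(b). By Lemma 3, $S$ is ramifiable. Join two distinct states of a line $L$ by a sequence as in (c), and apply $g_L$ to it. By Lemma 3, consecutive images differ on at most one fluent. So some $x,y\in L$ differ on exactly one. Since $L=[x\cap y]$, all other fluents are constant on $L$. ∎

The proof shows that, in this case, the distance between two states is the number of fluents on which they differ. Thus $\Gamma(S)$ is an isometric subgraph of a Cartesian product of complete graphs and is closed under $\mu$. The graphs of this form are known as *quasi-median* graphs [Mulder, 1980; Bandelt *et al.*, 1994]. When all factors have two vertices they are the *median* graphs.

### 5.2 Boolean Fluents

**Proposition 6.** *A state space over Boolean fluents is ramifiable iff it is closed under majority. Its graph is then a median graph.*

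Closure under majority is equivalent to definability by clauses with at most two literals [Schaefer, 1978]. Its connection with median graphs is well known, and we include this case for comparison.

*Proof.* Closure is sufficient by Lemma 3. If $S$ is ramifiable, let $g$ be the gate of $s$ in $[t\cap u]$. Where $t$ and $u$ disagree, one of them agrees with $s$, and then so does $g$, by (G1). Hence $g=\mu(s,t,u)$.

Now delete, one at a time, fluents that coincide throughout $S$ with another fluent or its negation. This affects neither the faces nor closure under $\mu$. A line has just two states, because a fluent that is not constant on it takes each value at most once there. Suppose that these states differ on two fluents. By Lemma 3, every state agrees with one of the two on both fluents, so one of these fluents could still be deleted. Hence condition (b) of Proposition 5 holds after the deletions. ∎

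The faces of a ramifiable state space are the ranges of its executable actions, so its graph is determined by its transition diagram. The graph $K_{3,3}$ is not quasi-median, since two vertices at distance 2 in a product of complete graphs have only two common neighbors. Consequently, however the states are encoded, the transition diagram of the three boxes does not come from a ramifiable Boolean state space, or from a state space ramified by definite laws.

This does not conflict with the elimination of multi-valued constants by Giunchiglia *et al.* After their translation only the atoms $c(v){=}\mathbf t$ are direct effects, whereas ramifiability would require actions for the atoms $c(v){=}\mathbf f$ as well.

## 6 Adding Auxiliary Fluents

Suppose that we may add finitely many inertial fluents with finite domains, on which actions have no direct effects. We say that $S$ is *ramifiable with auxiliary fluents* if there are static laws in such an extended signature for which

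- the restrictions of the states to $\sigma$ are exactly the elements of $S$, and
- every feasible set of atoms of $\sigma$ has exactly one result in every state.

Adapting a term of Montanari [1974], call $S$ *decomposable* if a set of atoms is feasible whenever all its subsets with at most two elements are feasible.

**Proposition 7.** *A state space $S$ is ramifiable with auxiliary fluents iff it is decomposable. In that case $O(\log|S|)$ Boolean auxiliary fluents suffice, and their values can be taken to be functions of the original state.*

For instance, every state space defined by (1) is decomposable. Pairwise compatible atoms describe a partial one-to-one assignment of locations to boxes, which can be completed.

*Proof.* (Left-to-right) We use induction on the size of a set $X\cup\{A\}$, with $A\notin X$, whose subsets with at most two elements are feasible. By the induction hypothesis, some state $s$ of the extended signature includes $X$. The first paragraph of the proof of Proposition 1 applies without change to atoms of $\sigma$. It shows that the result of $\{A\}$ in $s$ includes $X\cup\{A\}$.

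(Right-to-left) By decomposability, $K(s,E)$ is feasible whenever $E$ is. Order $S$ linearly, and let $r(s,E)$ be the first element of $[K(s,E)]$. We claim that

$$r(s,E')=t,\quad E\subseteq t,\quad E'\subseteq E\cup s\qquad\text{imply}\qquad r(s,E)=t.\tag{7}$$

Under these assumptions,

$$K(s,E')=E'\cup(s\cap t)\subseteq E\cup(s\cap t)\subseteq K(s,E).$$

Take $A\in s$ such that $E\cup\{A\}$ is feasible. Every atom of $E'$ belongs to $E$ or to $s$, so it forms a feasible set with $A$. By decomposability, $A\in K(s,E')\subseteq t$. Thus $t\in[K(s,E)]\subseteq[K(s,E')]$, and (7) follows.

Next we extend each $s\in S$ to an interpretation $\hat s$ with $k$ Boolean auxiliary fluents, so that the following holds for all $s,s',t\in S$:

> (∗) If $s\notin\{s',t\}$, then some auxiliary fluent has one value in $\hat s'$ and $\hat t$, and the other value in $\hat s$.

This is a separating system in the sense of Friedman *et al.* [1969]. If the auxiliary values are chosen independently and uniformly at random, (∗) fails with probability at most $|S|^3(3/4)^k$. So it can be satisfied with $k=O(\log|S|)$.

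For $t\in S$, let $H_t$ be a formula whose models are $\hat t$ and the interpretations that include none of the sets

$$E'\cup(\hat s'\cap\hat t)\qquad\text{with } r(s',E')=t.$$

Let $\hat S=\{\hat s:s\in S\}$, and take the laws

$$\textbf{caused}\ \bot\ \textbf{if}\ \neg\Phi_{\hat S},\qquad \textbf{caused}\ H_t\ \textbf{if}\ \textstyle\bigwedge\hat t\quad(t\in S).$$

Their states are the elements of $\hat S$. If $r(s,E)=t$, then $\hat t$ is a result of $E$ in $\hat s$ by the choice of $H_t$.

Conversely, let $\hat t$ be a result of $E$ in $\hat s$, so that $E\subseteq t$. We must show that $r(s,E)=t$. If $s=t$, this holds because $K(s,E)=s$. Otherwise, let $x$ be the interpretation obtained from $\hat s$ by assigning the values specified in $E$. Then

$$x\cap\hat t=E\cup(\hat s\cap\hat t).$$

By (∗) with $s'=t$, we have $x\neq\hat t$. Since $\hat t$ is a result, $x$ cannot satisfy $H_t$. So there are $s',E'$ with $r(s',E')=t$ and

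$$E'\cup(\hat s'\cap\hat t)\subseteq E\cup(\hat s\cap\hat t).$$

On the auxiliary fluents, this inclusion and (∗) give $s'=s$. On $\sigma$, it gives $E'\subseteq E\cup s$. By (7), $r(s,E)=t$. ∎

The bound in Proposition 7 concerns the number of fluents only. The laws constructed in the proof can be large.

Since ramifiable state spaces are in particular decomposable, the formula $\Phi_S$ in Proposition 1(c) can be taken to be the conjunction of the formulas $\neg(A\wedge B)$ over all infeasible sets $\{A,B\}$. So when no auxiliary fluents are needed, the laws can always be chosen to have size quadratic in the number of atoms.

## 7 Conclusion

For finitely many inertial fluents with finite domains, we have determined when static laws can give every feasible set of direct effects exactly one result. Without auxiliary fluents, the set of states determines all transitions, and each action moves to a gate in a weakly modular graph. Boolean fluents give median graphs, definite laws give quasi-median graphs, and homogeneous state spaces give dual polar graphs. With auxiliary fluents, decomposability is the only requirement.

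Multi-valued fluents were added to $\mathcal C$ for convenience of representation. In combination with nondefinite laws they also admit ramifiable state spaces, such as the three boxes, whose graphs neither feature produces alone.

## References

[Bandelt *et al.*, 1994] Hans-Jürgen Bandelt, Henry Martyn Mulder, and Elke Wilkeit. Quasi-median graphs and algebras. *Journal of Graph Theory*, 18:681–703, 1994.

[Cameron, 1982] Peter Cameron. Dual polar spaces. *Geometriae Dedicata*, 12:75–85, 1982.

[Chalopin *et al.*, 2020] Jérémie Chalopin, Victor Chepoi, Hiroshi Hirai, and Damian Osajda. Weakly modular graphs and nonpositive curvature. *Memoirs of the American Mathematical Society*, 268, 2020. arXiv:1409.3892.

[De Bruyn, 2016] Bart De Bruyn. *An Introduction to Incidence Geometry*. Birkhäuser, 2016.

[Dress and Scharlau, 1987] Andreas Dress and Rudolf Scharlau. Gated sets in metric spaces. *Aequationes Mathematicae*, 34:112–120, 1987.

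[Friedman *et al.*, 1969] Arthur Friedman, Ronald Graham, and Jeffrey Ullman. Universal single transition time asynchronous state assignments. *IEEE Transactions on Computers*, C-18:541–547, 1969.

[Giunchiglia *et al.*, 2023] Enrico Giunchiglia, Joohyung Lee, Vladimir Lifschitz, and Hudson Turner. Causal laws and multi-valued fluents. arXiv:2307.10227, 2023.

[Ji, 2026] Jianmin Ji. Reconfigurable action theories: A formal foundation for dynamically composable agent harnesses. arXiv:2611.12300, 2026.

[Lin and Reiter, 1994] Fangzhen Lin and Raymond Reiter. State constraints revisited. *Journal of Logic and Computation*, 4:655–678, 1994.

[McCain and Turner, 1995] Norman McCain and Hudson Turner. A causal theory of ramifications and qualifications. In *Proc. IJCAI-95*, pages 1978–1984, 1995.

[McIlraith, 2000] Sheila McIlraith. Integrating actions and state constraints: A closed-form solution to the ramification problem (sometimes). *Artificial Intelligence*, 116:87–121, 2000.

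[Montanari, 1974] Ugo Montanari. Networks of constraints: Fundamental properties and applications to picture processing. *Information Sciences*, 7:95–132, 1974.

[Mulder, 1980] Henry Martyn Mulder. *The Interval Function of a Graph*. Mathematical Centre Tracts 132, Amsterdam, 1980.

[Pinto, 1999] Javier Pinto. Compiling ramification constraints into effect axioms. *Computational Intelligence*, 15:280–307, 1999.

[Schaefer, 1978] Thomas Schaefer. The complexity of satisfiability problems. In *Proc. STOC-78*, pages 216–226, 1978.

[Tits, 1974] Jacques Tits. *Buildings of Spherical Type and Finite BN-Pairs*. Lecture Notes in Mathematics 386. Springer, 1974.

[Winslett, 1988] Marianne Winslett. Reasoning about action using a possible models approach. In *Proc. AAAI-88*, pages 89–93, 1988.
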